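\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\K}{\mathbb K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\sa}{\mathsf{sa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\CI}[3]{[#1\indep #2\mid #3]}
\newcommand{\CIS}[1]{[\![#1]\!]}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fg}{\mathfrak g}

\title{A converse to the selfadhesivity of Gaussians}
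\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two positive definite matrices with a common principal submatrix can be glued
so that they become conditionally independent over it, and the result is
positive definite. The gluing formula applies to all symmetric matrices with
non-zero principal minors, but it may create a vanishing one. We determine the
matrices with algebraic entries for which this never happens under repeated
gluing of copies. Up to rescaling and direct sums, they are the Galois
conjugates of positive definite and of Lorentzian matrices, and the matrices
congruent to the identity modulo a prime ideal. We also show that iterated
selfadhesion of the conditional independence structures realizable over $\R$
or $\C$ never stabilizes.
\end{abstract}

\maketitle

\section{Introduction}

A random vector can be coupled with a copy of itself so that the two share a
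prescribed subvector and are independent given it. This construction is behind
the information inequality of Zhang and Yeung \cite{ZY}, and Mat\'u\v s
\cite{Matus} abstracted it to the \emph{adhesive extension} of polymatroids.
Boege \cite[Theorem~3.1]{Boege} proved that positive definite matrices have
unique, positive definite adhesive extensions, and derived new axioms of
Gaussian conditional independence (CI) from this. Much of Gaussian CI theory
works for \emph{principally regular} matrices, whose principal minors are only
required to be non-zero. The extension theorem does not, by
\cite[Example~3.4]{Boege}. This leaves open what the right hypothesis is.

We find it for all matrices with algebraic entries. Our main result,
Theorem~\ref{thm:main}, extends the gluing theorem to two further classes, one
Lorentzian and one non-archimedean, and proves that nothing else is possible:
a connected matrix which lies in none of the three classes, even after
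rescaling and Galois conjugation, acquires a vanishing principal minor after
finitely many gluings of identical copies. We deduce a list of all maximal
classes of rational correlation matrices for which the gluing theorem holds.
We also determine the real matrices, algebraic or not, which can be glued
indefinitely after every small perturbation. Section~\ref{sec:structural}
turns to CI structures. In response to \cite[Question~4.7]{Boege} it shows
that, for principally regular realizability over $\R$ or $\C$, every further
round of selfadhesion gives a strictly stronger property.

The main new content of Theorem~\ref{thm:main} is the converse. Its existence
half is elementary and close to earlier work. Positive definite gluing is a
case of chordal matrix completion \cite{GJSW}; see also
\cite[Lemma~12.1]{CS}. Putinar and Vishwakarma \cite{PV} proved the chordal
completion theorem for Gram matrices of points in hyperbolic space, and the
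Lorentzian case below is essentially its two-clique instance. Infinitesimal
perturbations of the identity serve as CI realizations in \cite{Gaussant}.
Boege, Bolt and Studen\'y \cite{BBS} study selfadhesion and its iteration,
mainly for intersection-closed properties and by computations on few
variables. We know of no earlier classification of the matrices which can be
glued indefinitely.

\section{Preliminaries}

\subsection*{Principally regular matrices}
The matrices to be glued are symmetric and indexed by finite ground sets. For
$\Gamma=(\gamma_{ij})$ on $N$, we write $\Gamma_{I,J}$ for a submatrix,
$\Gamma_L=\Gamma_{L,L}$ for a principal submatrix and $\Gamma^L$ for the Schur
complement of $\Gamma_L$. If $\Gamma$ is principally regular, its \emph{CI
structure} $\CIS\Gamma$ consists of the statements $\CI ijK$, for $i\ne j$ and
$K\subseteq N\setminus\{i,j\}$, such that
$\gamma_{ij}=\Gamma_{i,K}\Gamma_K^{-1}\Gamma_{K,j}$.

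A \emph{rescaling} of $\Gamma$ is a matrix $D\Gamma D$ with $D$ diagonal and
invertible. It has the same CI structure. By a \emph{correlation matrix} we
mean a symmetric matrix with unit diagonal over any field; no positivity is
implied. After adjoining square roots, every principally regular matrix can be
rescaled to a correlation matrix. A matrix is \emph{connected} if the graph of
its non-zero entries is connected. Every matrix is the direct sum of its
connected \emph{blocks}. A real matrix is \emph{Lorentzian} if it is
invertible, has positive diagonal and has exactly one positive eigenvalue.

\subsection*{Adhesive extensions}
Let $\Sigma$ and $\Sigma'$ be principally regular on $N$ and $M$, with
$\Sigma_L=\Sigma'_L$ for $L=N\cap M$. Their \emph{adhesive extension} is the
symmetric matrix $\Phi$ on $N\cup M$ with
\begin{equation}\label{eq:glue}
 \Phi_N=\Sigma,\qquad \Phi_M=\Sigma',\qquad
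 \Phi_{N\setminus L,\,M\setminus L}
 =\Sigma_{N\setminus L,\,L}\,\Sigma_L^{-1}\,\Sigma'_{L,\,M\setminus L}.
\end{equation}
The last equation says that $N\setminus L$ and $M\setminus L$ are independent
given $L$, so $\Phi$ is the only common extension with this independence.
Block elimination shows that
\begin{equation}\label{eq:cong}
 \Phi\text{ is congruent to }\Sigma_L\oplus\Sigma^L\oplus(\Sigma')^L .
\end{equation}
Call a class of principally regular matrices over a field \emph{adhesive} if
it is closed under relabeling, principal submatrices and adhesive extensions.
The result to be improved reads as follows.

\begin{theorem*}[{\cite[Theorem~3.1]{Boege}}]
The real positive definite matrices form an adhesive class.
\end{theorem*}

The \emph{doubling} of $\Gamma$ over $L\subseteq N$ is the adhesive extension
of $\Gamma$ and a copy of $\Gamma$ in which the elements outside $L$ have been
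given new names. We call $\Gamma$ \emph{$0$-selfadhesive} if it is principally
regular, and \emph{$(k+1)$-selfadhesive} if it is principally regular and all
its doublings are $k$-selfadhesive. It is \emph{$\omega$-selfadhesive} if it
is $k$-selfadhesive for all $k$. Every member of an adhesive class is
$\omega$-selfadhesive.

Doubling commutes with field embeddings, rescaling and direct sums. In
particular, a matrix is $\omega$-selfadhesive if and only if its blocks are,
and it suffices to study connected correlation matrices.

\subsection*{Absolute values}
Absolute values are non-trivial and taken up to equivalence. We use three
standard facts about the non-archimedean absolute values of a number
field~$\K$. Each has a finite residue field and a cyclic value group. A given
$x\ne0$ satisfies $|x|<1$ for only finitely many of them. Finally, if a
subring $A\subseteq\K$ is not a field, then one of them satisfies $|a|\le1$
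for all $a\in A$; this is Chevalley's extension theorem applied to a non-zero
prime ideal of~$A$.

\section{Adhesive extensions of principally regular matrices}

\begin{theorem}\label{thm:main}
\textup{(1)} Each of the following classes is adhesive:
\begin{itemize}
\item[(D)] the real positive definite matrices;
\item[(L)] the direct sums of Lorentzian matrices;
\item[(U)] over a field with a non-archimedean absolute value, the correlation
matrices with $|\gamma_{ij}|<1$ for all $i\ne j$.
\end{itemize}
\textup{(2)} A connected correlation matrix $\Gamma$ over a number field $\K$
is $\omega$-selfadhesive if and only if $\sigma(\Gamma)$ belongs to
\textup{(D)} or \textup{(L)} for some embedding $\sigma\colon\K\to\C$, or
$\Gamma$ belongs to \textup{(U)} for some non-archimedean absolute value
on~$\K$.
\end{theorem}

\begin{proof}[Proof of part \textup{(1)}]
Class (D) is the theorem quoted above; it follows from \eqref{eq:cong}.

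A real matrix with positive diagonal is Lorentzian if and only if the Schur
complement of one, and then of every, diagonal entry is negative definite.
Hence non-empty principal submatrices of a Lorentzian matrix $\Sigma$ are
Lorentzian. It follows that $\Sigma$ is principally regular, that it has no
zero entry, and that $\Sigma^L$ is negative definite for $L\ne\emptyset$. By
\eqref{eq:cong}, gluing two Lorentzian matrices over a non-empty set gives a
Lorentzian matrix. Now let $\Sigma,\Sigma'$ be in (L). As their blocks have no
zero entries, the blocks of $\Sigma_L$ are the non-empty intersections of $L$
with the blocks of $\Sigma$, and likewise for $\Sigma'$. So $\Phi$ is a direct
sum of blocks which miss $L$ and of gluings of one block of $\Sigma$ to one
block of $\Sigma'$ over a non-empty set.

A matrix in (U) has entries in the valuation ring and reduces to the identity
modulo the maximal ideal. Its principal minors are therefore units, so
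$\Sigma_L^{-1}$ has entries in the valuation ring. The new entries in
\eqref{eq:glue} then lie in the maximal ideal.
\end{proof}

This also proves the ``if'' direction of part (2). For the other direction we
collect all iterated doublings in one infinite configuration and show that
copying can multiply and add its squared multiple correlations. If the
resulting numbers are neither integral for some absolute value nor positive
under some embedding, they can be combined into an exactly singular Gram
matrix.

\subsection{Copy systems}
In this subsection the field is arbitrary.

\begin{definition}
A \emph{copy system} is a set $X$ of vectors, called \emph{variables}, in a
space with a symmetric bilinear form, which has the following properties.
\begin{itemize}
\item[(C1)] Every finite $S\subseteq X$ has an invertible Gram matrix. We
write $P_S$ for the orthogonal projection onto the span of $S$.
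\item[(C2)] For all finite $L\subseteq U\subseteq X$ there is an injection
$u\mapsto u'$ of $U$ into $X$ which fixes $L$ pointwise, sends $U\setminus L$
outside $U$, and satisfies
\[
 \ip{u'}{w'}=\ip uw,\qquad \ip{u'}{w}=\ip{P_Lu}{w}\qquad(u,w\in U).
\]
\end{itemize}
\end{definition}

To take a \emph{copy over $L$} will always mean to apply (C2) to a set
containing all variables introduced so far. Thus copies of variables outside
$L$ are new. Repeating this gives any number of copies
$U^{(0)}=U,U^{(1)},\dots$ which pairwise meet in $L$ and satisfy
\begin{equation}\label{eq:many}
 \ip{u^{(i)}}{w^{(j)}}=\ip{P_Lu}{w}\qquad(i\ne j).
\end{equation}
An \emph{isometric image} $U'$ of $U$ is any set of variables with a bijection
$U\to U'$ preserving inner products. The image of $S\subseteq U$ is then
denoted by~$S'$.

\begin{lemma}\label{lem:system}
\textup{(a)} An $\omega$-selfadhesive correlation matrix $\Gamma$ is the Gram
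matrix of a subset $N$ of a copy system in which $\ip xx=1$ for all variables
and all inner products of variables lie in the field generated by the entries
of~$\Gamma$.

\textup{(b)} If $X$ is a copy system and $B\subseteq X$ is finite, then the
vectors $\bar x=x-P_Bx$, for $x\in X\setminus B$, are distinct and form a copy
system $X/B$.
\end{lemma}

\begin{proof}
(a) Start with $\Gamma$ on $N_0=N$. Given the matrix on $N_s$, double it
successively over every subset of $N_s$, and call the resulting ground set
$N_{s+1}$. Take $X=\bigcup_sN_s$ as the basis of a vector space, with the form
given by these matrices. Then (C1) holds by assumption. If
$L\subseteq U\subseteq N_s$, the doubling over $L$ in stage $s$ gives (C2).

(b) The Gram matrices of the vectors $\bar x$ are Schur complements in
invertible Gram matrices. This gives distinctness and (C1). For (C2), copy
$U\cup B$ over $L\cup B$, and use $P_Bu'=P_Bu$ and
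$P_{L\cup B}=P_B+P_{\bar L}$.
\end{proof}

For variables $x,y$ and a finite set $S$ of variables put
\[
 q_x(S)=\frac{\ip{P_Sx}{x}}{\ip xx},\qquad
 r(x,y)=q_x(\{y\})=\frac{\ip xy^2}{\ip xx\ip yy}.
\]
For Gaussians these are the squared multiple correlation and the squared
correlation. Let $Q_x$ be the set of all values $q_x(S)$, and let $\Delta_x$
be the set of all differences $q_x(L)-q_x(S)$ with $S\subseteq L$. Then
$0,1\in Q_x$, and $q,1-q\in\Delta_x$ for every $q\in Q_x$. Two variables are
\emph{linked} if they are joined by a path of variables in which consecutive
ones have non-zero inner product.

\begin{lemma}\label{lem:move}
Let $x,y$ be variables and $U$ a finite set of variables.
\begin{itemize}
\item[(a)] A copy $U'$ of $U$ over $\{y\}$ satisfies
$q_x(S')=r(x,y)\,q_y(S)$ for all $S\subseteq U$.
\item[(b)] For $q\in Q_x$ there is an isometric image $U'$ with
$q_x(S')=q^2q_x(S)$ for all $S\subseteq U$, and with $x\notin U'$ if
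$x\notin U$. In particular $q^2Q_x\subseteq Q_x$ and
$q^2\Delta_x\subseteq\Delta_x$.
\item[(c)] If $x$ and $y$ are linked, there is $\lambda\ne0$ with
$\lambda Q_y\subseteq Q_x$ and $\lambda\Delta_y\subseteq\Delta_x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\ip{u'}{x}=\kappa\ip uy$ with $\kappa=\ip xy/\ip yy$. Since $S$
and $S'$ have the same Gram matrix, $\ip{P_{S'}x}{x}=\kappa^2\ip{P_Sy}{y}$.

(b) Let $q=q_x(L)$ and copy $U\cup\{x\}$ over $L$ to $U^*\cup\{x^*\}$. Then
$q_{x^*}(S^*)=q_x(S)$ and $r(x,x^*)=q^2$. Copy $U^*$ over $\{x^*\}$ and apply
(a). If $x\notin U$, then $x^*\notin U^*$, so the last copy consists of new
variables.

(c) Apply (a) along a path.
\end{proof}

The next lemma is the source of vanishing minors. It uses many copies over one
set, as in Csirmaz's book inequalities \cite{Book}, for several orthogonal
sets in turn.

\begin{lemma}\label{lem:box}
Let $z$ be a variable, let $L_1,\dots,L_J\subseteq X\setminus\{z\}$ be
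mutually orthogonal finite sets, and let $S_j\subseteq L_j$. For all integers
$n_j\ge0$,
\[
 1-\sum_jq_z(S_j)+\sum_jn_j\bigl(q_z(L_j)-q_z(S_j)\bigr)\ne0 .
\]
\end{lemma}

\begin{proof}
We first prove the following claim in any copy system. Let $Z$ be a non-empty
finite set of variables with sum $y$, and let $L_1,\dots,L_J$ be mutually
orthogonal finite sets disjoint from $Z$. Suppose that $\ip yx=e$ and
$\ip{P_{L_j}y}{x}=e_j$ for all $x\in Z$. Then $e+\sum_jn_je_j\ne0$.

If $J=0$, the all-ones vector is an eigenvector of the Gram matrix of $Z$ with
eigenvalue $e$, so $e\ne0$. If $J>0$, take $n_J+1$ copies of the whole
configuration over $L_J$. Put $Z^*=\bigcup_iZ^{(i)}$, a disjoint union with
sum $y^*$, and $L_j^*=\bigcup_iL_j^{(i)}$ for $j<J$. By \eqref{eq:many},
$\ip{y^*}{x}=e+n_Je_J$ for all $x\in Z^*$. Since $P_{L_J}$ annihilates $L_j$,
the set $L_j^{(i)}$ is orthogonal to all the other copies. Hence the sets
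$L_j^*$ are mutually orthogonal, and $\ip{P_{L_j^*}y^*}{x}=e_j$ for
$x\in Z^*$. They are disjoint from $Z^*$, so the claim follows by induction.

Apply the claim in $X/\bigcup_jS_j$ to $Z=\{\bar z\}$ and the images of the
sets $L_j\setminus S_j$. These images are mutually orthogonal, with
projections $P_{L_j}-P_{S_j}$. Thus $e=\ip zz(1-\sum_jq_z(S_j))$ and
$e_j=\ip zz(q_z(L_j)-q_z(S_j))$.
\end{proof}

\subsection{Colliders}
Call a variable $z$ a \emph{collider} if there are variables $a,b$ with
$\ip ab=0$, $\ip za\ne0$ and $\ip zb\ne0$. These three are necessarily
distinct. A collider supplies the orthogonal sets needed in
Lemma~\ref{lem:box}. It will matter that their number grows exponentially
with the exponent $d$ below.

\begin{lemma}\label{lem:split}
Let $z,a,b$ be as above and put $\theta=r(z,a)^2r(z,b)^2$. For $d\ge1$, any
$2^d$ finite sets $U_j$ of variables have mutually orthogonal isometric images
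$U_j'\subseteq X\setminus\{z\}$ such that $q_z(S')=\theta^dq_z(S)$ for all
$S\subseteq U_j$.
\end{lemma}

\begin{proof}
Let $d=1$. Apply Lemma~\ref{lem:move}(b) to $U_1$ with $x=z$ and $q=r(z,b)$.
Copy the result over $\{z\}$, and copy that over $\{a\}$ to obtain $U_1'$. By
two applications of Lemma~\ref{lem:move}(a), the values of $q_z$ have been
multiplied by $\theta$ in total. Because the last copy is over $\{a\}$, the
set $U_1'$ misses $z$ and is orthogonal to $b$. Next treat $U_2$ in the same
way, with $a$ and $b$ exchanged. Its last copy is over $\{b\}$, so $U_2'$ is
orthogonal to $U_1'$.

For $d>1$, apply the statement for $d-1$ to each half of the family, and then
the case $d=1$ to the two resulting unions.
\end{proof}

\begin{proposition}\label{prop:dich}
Let $z$ be a collider in a copy system over a number field $\K$, and let $Q$
be the union of the sets $Q_y$ over all $y$ linked to $z$. At least one of the
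following holds:
\begin{itemize}
\item[(i)] some non-archimedean absolute value satisfies $|q|\le1$ for all
$q\in Q$;
\item[(ii)] some embedding $\sigma\colon\K\to\C$ satisfies
$\sigma(Q)\subseteq[0,1]$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $W$ be the multiplicative monoid generated by the squares of the elements
of $Q_z$, and put $A=\mathbb Z[W]\subseteq\K$ and $\Delta=\Delta_z$. We have
$\theta\in W$. Lemma~\ref{lem:move}(b) gives $W\Delta\subseteq\Delta$, and in
particular $W\subseteq\Delta$.

Suppose that $A$ is not a field. Then some non-archimedean absolute value is
at most $1$ on $A$, and hence on $Q_z$. If $y$ is linked to $z$ and
$q\in Q_y$, Lemma~\ref{lem:move} gives $\lambda\ne0$ with
$\lambda q^{2j}\in Q_z$ for all $j\ge0$. So $|q|\le1$, and (i) holds.

From now on $A$ is a field. For $q=q_z(S)$, Lemma~\ref{lem:split} applied to
$S$ and $\{z\}$ yields two orthogonal sets whose union shows
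$\theta(q+1)\in Q_z$. Thus $q^2$ and $(q+1)^2$ lie in $A$, and so does $q$.
Therefore $\Delta\subseteq A$. Let $C$ be the convex cone of non-negative
linear combinations of $\Delta$ in the finite-dimensional space
$A\otimes_\Q\R$. It spans this space because it contains~$W$.

\smallskip\noindent
\emph{The cone $C$ does not contain $-1$.} Otherwise, by Carath\'eodory's
theorem, $-1$ is a non-negative combination of linearly independent elements
of $\Delta$. The coefficients are the unique solution of a rational linear
system, so they are rational. Clearing denominators and adding a multiple of
$1\in\Delta$, we write $-1$ as a non-negative \emph{integer} combination of,
say, $g$ elements of $\Delta$. Multiplication by $w\in W$ gives such an
expression for $-w$, again with $g$ terms.

Since $A$ is a field, $\theta^{-1}$ is an integer polynomial, of degree $D$
say, in $h$ elements of $W$. So $-\theta^{-d}$ is an integer combination of at
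most $(dD+1)^h$ elements of $W$, and therefore
\[
 -\theta^{-d}=\sum_{j=1}^Jn_j\bigl(q_z(L_j)-q_z(S_j)\bigr),
 \qquad J\le g(dD+1)^h,
\]
for suitable integers $n_j\ge0$ and sets $S_j\subseteq L_j$. Fix $d$ so large
that $2g(dD+1)^h\le2^d$. Apply Lemma~\ref{lem:split} to
$L_1,\dots,L_J,S_1,\dots,S_J$, padded with empty sets. We obtain mutually
orthogonal sets $L_1',\dots,L_J',S_1'',\dots,S_J''$. Now use
Lemma~\ref{lem:box} for the pairs $S_j'\subseteq L_j'$ with multiplicities
$n_j$, together with the pairs $\emptyset\subseteq S_j''$ with
multiplicity~$1$. It states that
\[
 1-\theta^d\sum_jq_z(S_j)+\theta^d\cdot(-\theta^{-d})+\theta^d\sum_jq_z(S_j)
\]
is non-zero. But this number is zero.

\smallskip\noindent
\emph{Construction of the embedding.} We use the Perron--Frobenius argument
for invariant cones, as in \cite{KR}. The cone $C$ is convex, has full
dimension and is not the whole space. Hence its dual $C^*$ is a non-zero,
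closed, pointed cone, and has a compact convex base. The monoid $W$ contains a
$\Q$-basis of $A$, and $A$ has only finitely many subfields. So some positive
integer combination $w$ of this basis generates $A$ over $\Q$. The invertible
linear map $\varphi\mapsto\varphi(w\,\cdot\,)$ sends $C^*$ into itself. By
Brouwer's theorem on the base, it has an eigenvector $\varphi\in C^*$, with
eigenvalue $\mu$ say. Then $\varphi(f(w))=f(\mu)\varphi(1)$ for every rational
polynomial $f$. It follows that $\varphi(1)>0$ and that
$\sigma=\varphi/\varphi(1)$ is a field embedding $A\to\R$ which is
non-negative on~$\Delta$.

Extend $\sigma$ to an embedding $\K\to\C$. If $y$ is linked to $z$ and
$q\in Q_y$, then $\lambda$, $\lambda q$ and $\lambda(1-q)$ lie in $\Delta$ for
some $\lambda\ne0$, by Lemma~\ref{lem:move}(c). Hence $\sigma(q)\in[0,1]$.
\end{proof}

\subsection{Proof of the converse}
The copy system of $\Gamma$ need not have a collider: in the Lorentzian case
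it has none. Colliders appear after conditioning. Conditioning also hides the
sign which distinguishes (D) from (L), and this is why both classes occur.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(2)}]
Let $\Gamma$ be connected and $\omega$-selfadhesive. We may assume $|N|\ge2$.
Take $X\supseteq N$ from Lemma~\ref{lem:system}(a), and let $X_0$ be the set
of variables linked to the elements of $N$. Put $Y=X/N$, and let $Y_0$ be the
image of $X_0\setminus N$ in $Y$. All copies below are taken in~$X$.

\smallskip\noindent
\emph{Step 1: All variables of $Y_0$ are linked in $Y$ to one collider.}
Suppose that $u,w\in X_0\setminus N$ satisfy $\rho=\ip uw\ne0$ and
$\ip{\bar u}{\bar w}=0$. Let $a$ be a copy of $w$ over $\{u\}$, then $b$ a
copy of $u$ over $\{w\}$, and then $z$ a copy of $u$ over $\{a,b\}$. From
$\ip ua=\rho$, $\ip ub=\rho^2$ and $\ip ab=\rho^3$ we get
\[
 P_{\{a,b\}}u=\alpha a+\beta b,\qquad
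 \alpha=\frac{\rho(1-\rho^4)}{1-\rho^6},\qquad
 \beta=\frac{\rho^2(1-\rho^2)}{1-\rho^6}.
\]
The numbers $1-\rho^2$, $1-\rho^4$ and $1-\rho^6$ are Gram determinants of
pairs of variables, so $\alpha,\beta\ne0$. For $f$ in the span of
$N\cup\{u,w\}$ we have $\ip zf=\rho\ip{\alpha u+\beta w}{f}$. Therefore
\[
 \ip{\bar z}{\bar u}=\rho\alpha\ip{\bar u}{\bar u}\ne0,\qquad
 \ip{\bar z}{\bar w}=\rho\beta\ip{\bar w}{\bar w}\ne0 .
\]
Thus $\bar z$ is a collider in $Y$, and it links $\bar u$ to $\bar w$. Such a
pair $u,w$ exists: choose $c\ne d$ in $N$ with $\gamma_{cd}\ne0$ and take two
new copies of $d$ over $\{c\}$.

Any two elements of $X_0\setminus N$ are joined by a path in $X$. After
copying the path over its endpoints, it avoids $N$. By what was just shown,
the images in $Y$ of two consecutive vertices are linked even if they are
orthogonal. This completes Step~1. Proposition~\ref{prop:dich} now applies in
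$Y$, and its set $Q$ contains $Q_y$ for all $y\in Y_0$.

\smallskip\noindent
\emph{Step 2: For $c\in N$ and finite $U\subseteq X_0\setminus\{c\}$, the Gram
matrix of the image of $U$ in $X/\{c\}$ is the Gram matrix of a subset of
$Y_0$.} Copy $U$, together with paths joining its elements to $c$, over
$\{c\}$. The copy $u'$ of $u\in U$ lies in $X_0\setminus N$ and satisfies
$P_Nu'=P_{\{c\}}u$. Hence
$\ip{\overline{u'}}{\overline{w'}}=\ip uw-\ip uc\ip cw$ for $u,w\in U$.

\smallskip\noindent
\emph{Step 3: Test values.} For $c\in N$ let $R_c$ be the set of non-zero
values $r(c,y)$ with $y\in X\setminus\{c\}$, and let $Q_c$ be formed in $X$.
We claim that for $\tau\in R_c$ and $m\ge1$,
\begin{equation}\label{eq:test}
 s_m:=\frac{m\tau}{1+(m-1)\tau}\in Q_c,
 \qquad
 \frac{\tau}{1+(2m-1)\tau}\in Q .
\end{equation}
Write $\tau=\rho^2$ with $\rho=\ip cy$, and take copies $y_1,\dots,y_m$ of $y$
over $\{c\}$. Their Gram matrix has constant row sum $1+(m-1)\tau$, which is
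therefore non-zero. The projection of $c$ onto their span is
$\rho\sum_iy_i/(1+(m-1)\tau)$, and this gives the first assertion. Let $c'$ be
a copy of $c$ over $\{y_1,\dots,y_m\}$. Then $\ip{c'}{c}=s_m$ and
$\ip{c'}{y_1}=\rho$. In $X/\{c\}$, the value of $r$ at the images of $c'$ and
$y_1$ is
\[
 \frac{\rho^2(1-s_m)^2}{(1-s_m^2)(1-\rho^2)}=\frac{\tau}{1+(2m-1)\tau},
\]
with non-zero denominators by (C1). Step~2 gives the second assertion.

\smallskip\noindent
\emph{Step 4: Alternative \textup{(i)} implies \textup{(U)}.} Let $p$ be the
residue characteristic. Suppose that $\tau=\gamma_{cd}^2$ has $|\tau|\ge1$ for
some $c\ne d$ in $N$. We have $\tau\in Q_c\cap R_c$, and a copy of $c$ over
$\{d\}$ shows $\tau^2\in R_c$. By Lemma~\ref{lem:move}(b) and \eqref{eq:test},
\[
 (\tau^is_p^j)^2\in R_c\qquad(i\ge1,\ j\ge0).
\]
One of these numbers is a unit. This is clear if $|\tau|=1$. If $|\tau|>1$,
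then $s_p=p/(\tau^{-1}+p-1)$ has $0<|s_p|=|p|<1$, and the value group is
cyclic. As the residue field is finite, a power $\tau_0\in R_c$ of this unit
has residue $1$. Then $|1+(2p-1)\tau_0|<1$. So \eqref{eq:test}, for $\tau_0$
and $m=p$, gives an element of $Q$ of absolute value greater than $1$. This
contradicts (i).

\smallskip\noindent
\emph{Step 5: Alternative \textup{(ii)} implies \textup{(D)} or \textup{(L)}.}
Identify $\K$ with $\sigma(\K)$. If $\tau=\gamma_{cd}^2\ne0$ with $c\ne d$,
then \eqref{eq:test} for $m=1$ gives $\tau/(1+\tau)\in[0,1]$, so $\tau>0$.
Thus $\Gamma$ is real, and so are all inner products of variables in $X$ and
in $Y$.

If $y,y'\in Y$ are linked to the collider and $\ip y{y'}\ne0$, then
$r(y,y')>0$, so $\ip yy$ and $\ip{y'}{y'}$ have the same sign. By Step~1, this
sign is constant on $Y_0$. The Gram--Schmidt pivots of a finite subset of
$Y_0$ are non-zero numbers of the form $\ip yy(1-q_y(S))$, and by (ii) they
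have the same sign again. Hence all Gram matrices in $Y_0$ are definite. By
Step~2, $\Gamma^{\{c\}}$ is one of them, for any $c\in N$. Since $\Gamma$ is
congruent to $(1)\oplus\Gamma^{\{c\}}$, it is positive definite or Lorentzian.
\end{proof}

\subsection{Maximal classes and real matrices}
The criterion in Theorem~\ref{thm:main}(2) involves only finitely many
embeddings and absolute values, so $\omega$-selfadhesivity of a matrix with
algebraic entries is decidable. The criterion also applies to whole classes.
Over a number field $\K$, let $\mathcal D_\sigma$ and $\mathcal L_\sigma$ be
the classes of correlation matrices which $\sigma$ maps into (D) and (L). Let
$\mathcal U_v$ be the class (U) for the absolute value $v$. All of them are
adhesive.

\begin{corollary}\label{cor:classes}
Every adhesive class of correlation matrices over a number field is contained
in one of the classes $\mathcal D_\sigma$, $\mathcal L_\sigma$,
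$\mathcal U_v$. Over $\Q$, the maximal adhesive classes of correlation
matrices are exactly $\mathcal D$, $\mathcal L$ and $\mathcal U_p$ for the
primes~$p$.
\end{corollary}

\begin{proof}
We may assume that the given class has a connected member $\Gamma_0$ of size
at least two. Only finitely many listed classes contain $\Gamma_0$. Suppose
that each of them omits some member of the given class. These members can be
chosen connected, because the listed classes are closed under direct sums.
Glue them and $\Gamma_0$ at one common element. The result is connected and
$\omega$-selfadhesive, so it lies in a listed class. That class contains all
the glued pieces, a contradiction.

Over $\Q$, consider the $2\times2$ correlation matrix with off-diagonal entry
$\rho$. For $\rho=1/2$ it lies only in $\mathcal D$, for $\rho=p$ only in
$\mathcal L$ and $\mathcal U_p$, and for $\rho=p/(p+1)$ only in $\mathcal D$
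and $\mathcal U_p$. So no listed class contains another.
\end{proof}

The next consequence makes no arithmetic assumption on the entries.

\begin{corollary}\label{cor:real}
A real symmetric $n\times n$ matrix $\Gamma$ lies in the interior of the set
of real $\omega$-selfadhesive matrices if and only if $\Gamma$ or $-\Gamma$ is
positive definite or Lorentzian.
\end{corollary}

\begin{proof}
The stated conditions are open, and they are sufficient by
Theorem~\ref{thm:main}(1). Conversely, let $\Gamma$ be an interior point, with
$n\ge2$. After a real rescaling its diagonal entries are $\pm1$. Small changes
of the other entries preserve its inertia and keep it $\omega$-selfadhesive.
Rescaling to a correlation matrix multiplies the entries by fourth roots of
unity, which does not affect their absolute values.

If $n\ge3$, make all entries rational and non-zero, with
$\gamma_{12}^{-1}\in\mathbb Z[1/2]$ and $\gamma_{13}^{-1}\in\mathbb Z[1/3]$.
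This excludes (U). By Theorem~\ref{thm:main}, the correlation matrix is real
under some embedding, which forces all diagonal entries of $\Gamma$ to be
equal. The correlation matrix can then be taken to be $\pm\Gamma$. It is
rational, so it is itself positive definite or Lorentzian.

If $n=2$, choose $\gamma_{12}^{-1}$ in the dense ring $\mathbb Z[\sqrt2]$.
This excludes (U) too. Since both conjugates of $\gamma_{12}$ are real, the
two diagonal entries are again equal. An invertible real $2\times2$ matrix
with positive diagonal is positive definite or Lorentzian.
\end{proof}

\begin{remark}
Over a finite field, only diagonal matrices are $\omega$-selfadhesive. Indeed,
pass to a correlation matrix over a finite extension and suppose that
$\tau=\gamma_{cd}^2\ne0$ with $c\ne d$. As in Step~4, $\tau^{2i}\in R_c$ for
all $i\ge1$. So $1\in R_c$, which contradicts (C1).
\end{remark}

Theorem~\ref{thm:main}(2) does not extend to transcendental entries.

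\begin{example}\label{ex:trans}
For $t\in\C$, the matrix
\[
 \Gamma(t)=\begin{pmatrix}1&1/2&0&0\\1/2&1&t&0\\0&t&1&2\\0&0&2&1\end{pmatrix}
\]
is $\omega$-selfadhesive if and only if $t$ is zero or transcendental. The
entries $1/2$ and $2$ exclude all three classes for every $t$, so
Theorem~\ref{thm:main} settles the algebraic $t\ne0$. On the other hand,
$\Gamma(0)$ is the direct sum of a positive definite and a Lorentzian matrix.
By induction, every principal minor of an iterated doubling of $\Gamma(t)$ is
thus a rational function over $\Q$ which is defined and non-zero at $0$. Such
a function has no transcendental zero or pole.
\end{example}

\begin{question}
Which matrices over finitely generated fields are $\omega$-selfadhesive?
\end{question}

\section{Structural selfadhesivity}\label{sec:structural}

We recall the terminology of \cite[Section~4]{Boege}. A \emph{property} $\fp$
is an isomorphism-invariant class of CI structures, and properties are ordered
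by inclusion. A structure $\mathcal M$ on $N$ belongs to the
\emph{selfadhesion} $\fp^\sa$ if the following holds for every $L\subseteq N$.
Let $M$ be a copy of $N$ sharing exactly $L$ with it. Then some member of
$\fp$ on $N\cup M$ restricts to $\mathcal M$ on $N$, restricts to the copy of
$\mathcal M$ on $M$, and contains $\CI ijK$ whenever $i\in N\setminus L$,
$j\in M\setminus L$ and $L\subseteq K\subseteq(N\cup M)\setminus\{i,j\}$. This
operator is monotone and satisfies $\fp^\sa\le\fp$ \cite[Lemma~4.5]{Boege}.
Its iterates are written $\fp^{k\cdot\sa}$, and their intersection is
$\fp^{\omega\cdot\sa}$.

Let $\fg^+$ be realizability by a positive definite matrix, $\fg_{\mathbb F}$
realizability by a principally regular matrix over $\mathbb F$, and
$\fg_{\mathrm{alg}}$ the union of $\fg_{\mathbb F}$ over all fields. If
$\Gamma$ is $k$-selfadhesive over $\mathbb F$, then
$\CIS\Gamma\in\fg_{\mathbb F}^{k\cdot\sa}$ by induction on $k$. Failure for a
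matrix does not imply failure for its CI structure, which may have other
realizations; this happens in \cite[Example~3.4]{Boege}. Nevertheless, both
the failure of gluing and the class (U) can be seen in CI structures.

\begin{theorem}\label{thm:struct}
Let $\fg_\R\le\fp\le\fg_{\mathrm{alg}}$, for instance $\fp=\fg_\R$ or
$\fp=\fg_\C$. Then $\fp^{(k+1)\cdot\sa}\ne\fp^{k\cdot\sa}$ for every $k\ge0$.
Moreover, $\fp^{\omega\cdot\sa}$ contains a structure on nine elements which
is not in~$\fg^+$.
\end{theorem}

In the spirit of the encodings of arithmetic in \cite{Incidence}, we use CI
statements to fix a number which is then the same in all realizations. Let
$m,n\ge2$, and let the ground set be the disjoint union of $\{c,u,w\}$, a set
$E$ of size $m$ and a set $F$ of size $n$. A CI structure has \emph{type
$(m,n)$} if it does not contain $\CI cw\emptyset$ and contains
\[
 \CI cwx,\quad \CI wxu,\quad \CI e{e'}c,\quad \CI f{f'}\emptyset,\quad
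 \CI cuE,\quad \CI cuF
\]
for all $x\in E\cup F$, all distinct $e,e'\in E$ and all distinct $f,f'\in F$.
For a principally regular correlation matrix put
\[
 t(E)=\sum_{e\in E}\frac{\gamma_{ce}^2}{1-\gamma_{ce}^2}.
\]
If the statements $\CI e{e'}c$ hold, then $\Gamma_E=D+aa^{\mathsf T}$, where
$a=(\gamma_{ce})_{e\in E}$ and $D=\operatorname{diag}(1-a_e^2)$. Consequently,
\begin{equation}\label{eq:star}
 \det\Gamma_E=(1+t(E))\det D,\qquad
 \Gamma_E^{-1}a=\frac{D^{-1}a}{1+t(E)} .
\end{equation}

\begin{lemma}\label{lem:type}
Suppose that a principally regular correlation matrix satisfies all conditions
of type $(m,n)$ except possibly $\CI cuE$. Then this statement holds if and
only if $(n-1)\,t(E)=m-n$.
\end{lemma}

\begin{proof}
For $x\in E\cup F$ we have
$0\ne\gamma_{cw}=\gamma_{cx}\gamma_{xw}=\gamma_{cx}\gamma_{xu}\gamma_{uw}$.
So $\kappa=\gamma_{cx}\gamma_{xu}$ is non-zero and independent of $x$. Since
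$\Gamma_F$ is the identity, $\CI cuF$ gives $\gamma_{cu}=n\kappa$. By
\eqref{eq:star},
\[
 \Gamma_{u,E}\Gamma_E^{-1}\Gamma_{E,c}
 =\frac{\kappa}{1+t(E)}\sum_{e\in E}\frac1{1-a_e^2}
 =\kappa\,\frac{m+t(E)}{1+t(E)} .
\]
This equals $n\kappa$ exactly when $(n-1)\,t(E)=m-n$.
\end{proof}

For non-zero complex numbers $a_e$ ($e\in E$) and $\varepsilon$, define a
correlation matrix $\Gamma(a,\varepsilon)$ by the off-diagonal entries
\begin{gather*}
 \gamma_{ce}=a_e,\quad \gamma_{ee'}=a_ea_{e'},\quad
 \gamma_{ue}=\varepsilon^2/a_e,\quad \gamma_{cf}=\gamma_{uf}=\varepsilon,\quad
 \gamma_{ef}=\gamma_{ff'}=0,\\
 \gamma_{cu}=n\varepsilon^2,\quad \gamma_{uw}=\varepsilon,\quad
 \gamma_{cw}=\varepsilon^3,\quad
 \gamma_{wx}=\varepsilon\gamma_{ux}\quad(x\in E\cup F).
\end{gather*}
Whenever this matrix is principally regular, it satisfies the hypothesis of
Lemma~\ref{lem:type}.

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
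We first show that a complex symmetric matrix with $\|\Gamma-I\|<4^{-k}$ in
the spectral norm is $k$-selfadhesive. Let $\eta=\|\Gamma-I\|\le1/2$ and let
$\Phi$ be a doubling over $L$. The new block in \eqref{eq:glue} has norm at
most $\eta^2/(1-\eta)\le\eta$. Apart from this block and its transpose,
$\Phi-I$ is the sum of two copies of $\Gamma-I$ minus $\Gamma_L-I$, each
padded with zeros. Hence $\|\Phi-I\|\le4\eta$. A matrix at distance less than
$1$ from $I$ is principally regular, and the assertion follows by induction.

Fix $k$. Take $m=2^h$, $n=m+1$ and $a_e=\mathrm i/\sqrt{m^2-1}$, so that
$t(E)=-1/m$. As $\varepsilon\to0$, the squared Frobenius norm of
$\Gamma(a,\varepsilon)-I$ tends to
\[
 \frac{2m}{m^2-1}+\frac{m(m-1)}{(m^2-1)^2}.
\]
So $\Gamma(a,\varepsilon)$ is $k$-selfadhesive if $h$ is large and then
$\varepsilon>0$ is small. Its CI structure $\mathcal M$ has type $(m,m+1)$ by
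Lemma~\ref{lem:type}. Multiplying the rows and columns in $E$ by $\mathrm i$
makes the matrix real. Thus
$\mathcal M\in\fg_\R^{k\cdot\sa}\le\fp^{k\cdot\sa}$.

Suppose that $\mathcal M\in\fp^{h\cdot\sa}$. Using the definition $h$ times
with $L=\{c\}$, we obtain a member of $\fg_{\mathrm{alg}}$ containing $m$
copies of $\mathcal M$. They share only $c$, and elements of different copies
are independent given $c$. Realize this structure by a principally regular
correlation matrix over some field. The copies may be realized by different
submatrices, but Lemma~\ref{lem:type} gives $m\,t(E^{(i)})=-1$ for each copy
$E^{(i)}$ of $E$. In particular $m$ is invertible in the field, and the union
$E^*$ of these $m$ sets has $t(E^*)=-1$. The elements of $E^*$ are pairwise
independent given $c$, so its principal minor vanishes by the determinant
formula in \eqref{eq:star}. This contradiction shows
$\mathcal M\notin\fp^{h\cdot\sa}$. If $\fp^{(k+1)\cdot\sa}=\fp^{k\cdot\sa}$,
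the chain would be constant from $k$ on, and $\mathcal M$ would belong to all
its terms. This proves the first statement.

For the second, take $(m,n)=(2,4)$, $a=(\sqrt{2/3},\sqrt{8/5})$ and
$\varepsilon=2$. The matrix $\Gamma(a,\varepsilon)$ is real of size nine, and
it belongs to (U) for any extension of the $2$-adic absolute value. Its CI
structure therefore lies in $\fg_\R^{\omega\cdot\sa}$. Since
$t(E)=2-8/3=-2/3$, this structure has type $(2,4)$. By Lemma~\ref{lem:type},
every real correlation matrix realizing it has $t(E)=-2/3$. A positive
definite one would have $t(E)\ge0$.
\end{proof}

Theorem~\ref{thm:struct} says nothing about semigraphoids, which are the other
subject of \cite[Question~4.7]{Boege}. It also leaves open whether the matrix
classification describes the limit of the chain.

\begin{question}
Is every structure in $\fg_\C^{\omega\cdot\sa}$ realized by an
$\omega$-selfadhesive matrix?
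\end{question}

\end{document}
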